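\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\C{{\mathcal C}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\def\lin{\operatorname{span}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of convergence of greedy expansions in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note returns to Temlyakov's theorem that greedy expansions with respect to an arbitrary dictionary minimize a uniformly smooth convex function on a Banach space. We prove it by one application of the convexity inequality, made at the first iteration where the gradient becomes small on the dictionary. The same argument covers prescribed coefficients and coefficients computed from the gradient. It needs no recurrence for the error, no lemma on numerical series and no compactness. We also give short proofs of the accompanying rate estimates, and we show by an example that the convergence theorem does not extend to exact line search.
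\end{abstract}

\section{Introduction}

This note returns to Temlyakov's paper \cite{T} on sparse minimization of convex functions. The algorithms studied there build a series $\sum_k c_k\ff_k$ from the elements of a dictionary, one term at a time, and never change a term once it is chosen. The main result of \cite{T} is that the partial sums form a minimizing sequence, whatever the dictionary. This is Theorem 3.1 of \cite{T} for prescribed coefficients and Theorem 5.1 for computed ones. (All references to \cite{T} are to the arXiv version.) Our goal is a simpler proof.

We first fix the setting. Let $X$ be a real Banach space. A {\it dictionary} is a subset $\D=-\D$ of its unit ball with dense linear span, and $A_1(\D)$ is the closed convex hull of $\D$. Throughout, $E$ is a convex Fr\'echet differentiable function on $X$, so that
\begin{equation}\label{conv}
E(x)-E(f)\le\<E'(x),x-f\>,\qquad x,f\in X.
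\end{equation}
Denote
$$
D:=\{x:E(x)\le E(0)\},\qquad D_2:=\{x:E(x)\le E(0)+2\}.
$$
As in \cite{T}, the set $D$ is assumed bounded. Then (\ref{conv}) with $x=0$ shows that $E_*:=\inf_DE=\inf_XE$ is finite.

Smoothness of $E$ on a set $S$ will be used in the form
\begin{equation}\label{sm}
E(x+uy)-E(x)-u\<E'(x),y\>\le2\mu(u),\qquad x\in S,\quad\|y\|=1,
\end{equation}
with $u\ge0$. The left side is nonnegative, convex in $u$ and zero at $u=0$. It is therefore nondecreasing in $u$, and (\ref{sm}) extends to $\|y\|\le1$. Adding the left sides for $y$ and $-y$, we see that (\ref{sm}) holds whenever $\mu$ majorizes the modulus of smoothness
$$
\rho(E,S,u):=\frac12\sup_{x\in S,\ \|y\|=1}\bigl(E(x+uy)+E(x-uy)-2E(x)\bigr).
$$

We now recall the algorithms of \cite{T}. Each starts from $G_0:=0$ and sets $G_m:=G_{m-1}+c_m\ff_m$ with $\ff_m\in\D$ and $c_m\ge0$. Denote
$$
d_m:=\sup_{g\in\D}\<-E'(G_m),g\>=\sup_{g\in\D}|\<E'(G_m),g\>|.
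$$
In the first two algorithms the sequence $\C=\{c_m\}$ is given in advance.

\medskip
{\bf $E$-Greedy Algorithm (EGA($\C$)).} The element $\ff_m$ minimizes $E(G_{m-1}+c_mg)$ over $g\in\D$. A minimizer is assumed to exist.

\medskip
{\bf Gradient Greedy Algorithm (GGA($t,\C$)).} Here $t\in(0,1]$, and $\ff_m$ is subject only to $\<-E'(G_{m-1}),\ff_m\>\ge td_{m-1}$.

\medskip
{\bf Gradient Greedy Algorithm (GGA($\tau,b,\mu$)).} Here $\tau=\{t_m\}\subset(0,1]$, $b\in(0,1)$, and $\mu$ is a continuous majorant of $\rho(E,D,\cdot)$ with $\mu(u)=o(u)$ as $u\to0$. Iteration $m$ has two steps.

(1) Pick $\ff_m$ with $\<-E'(G_{m-1}),\ff_m\>\ge t_md_{m-1}$.

(2) Let $c_m$ be a positive root of
\begin{equation}\label{root}
2\mu(c_m)=t_mbc_md_{m-1},
\end{equation}
or $c_m:=1$ if there is no such root.

If $d_{m-1}=0$, then $E'(G_{m-1})=0$ and the minimum is reached; from then on we put $c_m:=0$ instead. For a constant sequence $\tau$ we write GGA($t,b,\mu$).

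\medskip
The following one-step estimate is standard. In it $t_m:=t$ for the first two algorithms, and for the EGA($\C$) we always take $t:=1$.

\begin{Lemma}\label{Lstep}
If $G_{m-1}\in S$ and (\ref{sm}) holds for $u=c_m$, then each of the three algorithms satisfies
\begin{equation}\label{step}
E(G_m)\le E(G_{m-1})-t_mc_md_{m-1}+2\mu(c_m).
\end{equation}
\end{Lemma}
\begin{proof}
By (\ref{sm}), for every $g\in\D$,
$$
E(G_{m-1}+c_mg)\le E(G_{m-1})+c_m\<E'(G_{m-1}),g\>+2\mu(c_m).
$$
Take the infimum over $g$ for the EGA($\C$), and $g=\ff_m$ otherwise.
\end{proof}

Let us describe how earlier proofs proceed from such an estimate. The obstacle is the term $\<E'(G_m),G_m\>$ in (\ref{conv}). Its natural bound is $d_ms_m$, where $s_m:=c_1+\dots+c_m$ may tend to infinity. For prescribed coefficients, Temlyakov \cite{T} turns this bound into a recurrence for the error, expands the recurrence into products, and uses the Abel--Dini theorem $\sum c_m/s_m=\infty$. For computed coefficients he gives another proof, which has two cases and uses weak$^*$ compactness and a bound on $\|E'\|$. Zhang and Yu \cite[Section 4.1]{ZY} had treated a close relative of the EGA($\C$) for twice differentiable functions. They solve the same kind of recurrence with weights and then show that the weighted sum of errors tends to zero. Biau and Cadre \cite[Theorem 3.1]{BC} argue directly from (\ref{conv}) with $f\in\lin\D$, as we do. Their algorithm in $L_2$ is designed to have monotone coefficients, which lets them apply Kronecker's lemma.

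We do not estimate $s_m$ at all. At the first index $n$ where $d_n$ falls below a threshold, $d_n$ is smaller than its predecessors. Hence $\<E'(G_n),G_n\>$ is dominated term by term by the series $\sum c_kd_{k-1}$, which (\ref{step}) controls directly. The idea of working at such a favorable index goes back to Jones's proof of convergence of projection pursuit in Hilbert space \cite{J}. The same series is central to the work of Ganichev and Kalton \cite{GK} on the dual greedy algorithm. Our contribution is the observation that this choice of index is enough by itself for both convergence theorems of \cite{T}.

The proof is in Sections 2 and 3, and the remaining sections are not needed for it. Section 4 proves the four rate theorems of \cite{T}. Section 5 gives a counterexample to Theorem 5.2 of \cite{T}, on exact line search.

\section{A convergence criterion for expansions}

The next lemma uses neither (\ref{sm}) nor any rule for choosing the $\ff_k$.

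\begin{Lemma}\label{Lmain}
Let $G_m=\sum_{k=1}^mc_k\ff_k$ with $\ff_k\in\D$, $c_k\ge0$. Suppose that
$$
\sum_{k=1}^\infty c_kd_{k-1}<\infty\qquad\text{and}\qquad\liminf_{m\to\infty}d_m=0.
$$
Then $\liminf_{m\to\infty}E(G_m)=E_*$.
\end{Lemma}
\begin{proof}
Fix $f\in\lin\D$ and $\e>0$, and take any $N$ with $\sum_{k>N}c_kd_{k-1}\le\e$. Write $G_N-f$ as a finite linear combination of elements of $\D$, and let $A$ be the sum of the absolute values of its coefficients.

Let $n\ge N$ be the {\it first} index with $Ad_n\le\e$. Then $d_n\le d_{k-1}$ for $N<k\le n$, and (\ref{conv}) gives
\begin{align*}
E(G_n)-E(f)&\le\<E'(G_n),G_N-f\>+\sum_{k=N+1}^nc_k\<E'(G_n),\ff_k\>\\
&\le Ad_n+\sum_{k=N+1}^nc_kd_{k-1}\le2\e.
\end{align*}
Since $N$ can be arbitrarily large and $\e$ arbitrarily small, $\liminf E(G_m)\le E(f)$. It remains to recall that $\lin\D$ is dense and $E$ is continuous.
\end{proof}

We also have $d_n\le d_k$ for $N<k\le n$, so the proof works equally with $\sum c_kd_k$ in place of $\sum c_kd_{k-1}$. This gives Lemma 2.1 of \cite{T} without its additional boundedness assumptions.

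\section{Convergence of the EGA and the GGA}

We start with prescribed coefficients (Theorem 3.1 of \cite{T}).

\begin{Theorem}\label{Tpre}
Suppose that (\ref{sm}) holds on $D_2$ for $0\le u\le1$, and that the numbers $c_k\in[0,1]$ satisfy
$$
\sum_{k=1}^\infty c_k=\infty,\qquad\sum_{k=1}^\infty\mu(c_k)\le1.
$$
Then $E(G_m)\to E_*$ for the GGA($t,\C$) and the EGA($\C$), with any dictionary.
\end{Theorem}
\begin{proof}
If $G_0,\dots,G_{m-1}\in D_2$, then summing (\ref{step}) gives
\begin{equation}\label{sum}
E(G_m)+t\sum_{k=1}^mc_kd_{k-1}\le E(0)+2.
\end{equation}
Thus $G_m\in D_2$, and (\ref{step}) and (\ref{sum}) hold for all $m$ by induction. Since $E\ge E_*$, the series $\sum c_kd_{k-1}$ converges, and $\sum c_k=\infty$ forces $\liminf d_m=0$. By (\ref{step}) the sequence $E(G_m)+2\sum_{k>m}\mu(c_k)$ is nonincreasing, so $E(G_m)$ has a limit. By Lemma \ref{Lmain} the limit is $E_*$.
\end{proof}

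We turn to computed coefficients (Theorem 5.1 of \cite{T}). The hypothesis made there that $E'$ is bounded on $D$ is not needed.

\begin{Theorem}\label{Tcomp}
Let $t\in(0,1]$ and $b\in(0,1)$. Then $E(G_m)\to E_*$ for the GGA($t,b,\mu$), with any dictionary.
\end{Theorem}
\begin{proof}
For any $\tau$ we have $2\mu(c_m)\le t_mbc_md_{m-1}$. Indeed, if $d_{m-1}>0$ and (\ref{root}) has no positive root, then $2\mu(u)/u<t_mbd_{m-1}$ for small $u$, hence for all $u>0$ by continuity. So (\ref{step}) shows by induction that $G_m\in D$ and
\begin{equation}\label{desc}
E(G_m)\le E(G_{m-1})-(1-b)t_mc_md_{m-1}.
\end{equation}
With $t_m=t$ it follows that $E(G_m)$ has a limit and $\sum c_kd_{k-1}<\infty$. If $\liminf d_m$ were positive, we would have $c_m\to0$. Then (\ref{root}) would hold for large $m$ and give $d_{m-1}=2\mu(c_m)/(tbc_m)\to0$, a contradiction. Hence Lemma \ref{Lmain} applies.
\end{proof}

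\section{Rate of convergence of the EGA and the GGA}

In this section $\mu(u)=\gamma u^q$ with $q\in(1,2]$, and $p:=q/(q-1)$. For $M>0$ denote
$$
w:=\inf_{x/M\in A_1(\D)}E(x),\qquad a_m:=\max(E(G_m)-w,0),\qquad B_m:=M+\sum_{k=1}^mc_k.
$$
Then (\ref{conv}) gives $a_m\le B_md_m$.

The following lemma combines two known devices. For $\theta=1$ it is the estimate of \cite[Lemma 4.2]{ZY}. For $\e_k=0$ it occurs in the proof of Theorem 5.3 of \cite{T}, and goes back to \cite{DT}. In the combined form it removes the need for the sequence lemma (Lemma 4.1) on which Theorem 4.1 of \cite{T} rests.

\begin{Lemma}\label{Lw}
Let $\theta>0$, $\e_k\ge0$, and suppose that $E(G_k)\le E(G_{k-1})-\theta c_kd_{k-1}+\e_k$ for $1\le k\le m$. Then
$$
a_mB_m^\theta\le a_0M^\theta+\sum_{k=1}^m\e_kB_k^\theta.
$$
\end{Lemma}
\begin{proof}
Since $1-\theta x\le(1+x)^{-\theta}$ for $x\ge0$,
$$
E(G_k)-w\le a_{k-1}\Bigl(1-\frac{\theta c_k}{B_{k-1}}\Bigr)+\e_k\le a_{k-1}\Bigl(\frac{B_{k-1}}{B_k}\Bigr)^\theta+\e_k.
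$$
The right side is nonnegative, so it also bounds $a_k$. Multiply by $B_k^\theta$ and sum.
\end{proof}

Theorem 4.1 of \cite{T} gives the order $m^{-r}$ for every $r<t(1-s)$ in the following situation. We reach the endpoint up to a logarithm.

\begin{Theorem}\label{Trate1}
Suppose that $\rho(E,D_2,u)\le\gamma u^q$. Let $s:=(t+1)/(t+q)$ and $c_k:=ck^{-s}$, where $c>0$ and $\gamma\sum c_k^q\le1$. Then the GGA($t,\C$) and the EGA($\C$) satisfy
$$
E(G_m)-w\le\Bigl(\frac Mc+\frac1{1-s}\Bigr)^t(a_0+2+2\ln m)\,m^{-t(1-s)}.
$$
\end{Theorem}
\begin{proof}
Now (\ref{sm}) holds for all $u\ge0$, so the induction (\ref{sum}) again gives (\ref{step}) for all $m$. Apply Lemma \ref{Lw} with $\theta=t$ and $\e_k=2\gamma c_k^q\le2k^{-sq}$. With $L:=M+c/(1-s)$ we have $ck^{1-s}\le B_k\le Lk^{1-s}$ for $k\ge1$. Since $sq-t(1-s)=1$, we get $\e_kB_k^t\le2L^t/k$, and the bound follows.
\end{proof}

Next comes Theorem 5.3 of \cite{T}. Denote
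$$
T_m:=1+\sum_{k=1}^mt_k^p,\qquad\kappa:=(1-b)\Bigl(\frac b{2\gamma}\Bigr)^{p-1}.
$$

\begin{Theorem}\label{Trate2}
Suppose that $\rho(E,D,u)\le\gamma u^q$ and that $\tau$ is nonincreasing. Then, with $M=1$, the GGA($\tau,b,\mu$) satisfies
$$
E(G_m)-w\le\max(a_0,\kappa^{1-q})\,T_m^{-\frac{\theta(q-1)}{q+\theta}},\qquad\theta:=t_m(1-b).
$$
\end{Theorem}
\begin{proof}
Equation (\ref{root}) gives $c_k=(t_kbd_{k-1}/(2\gamma))^{p-1}$, so (\ref{desc}) becomes
\begin{equation}\label{gain}
E(G_{k-1})-E(G_k)\ge\kappa t_k^pd_{k-1}^p.
\end{equation}
We may assume $a_m>0$. Then $z_k:=a_k/a_0>0$ for $k\le m$. For these $k$, (\ref{desc}) and Lemma \ref{Lw} with zero errors give $z_kB_k^\theta\le1$. Hence $d_k\ge a_k/B_k\ge a_0z_k^{1+1/\theta}$, and by (\ref{gain})
\begin{equation}\label{z}
z_{k-1}-z_k\ge\lambda t_k^pz_{k-1}^{1+\nu},\qquad1\le k\le m,
\end{equation}
where $\lambda:=\kappa a_0^{p-1}$ and $\nu:=p-1+p/\theta\ge1$. By convexity of $z^{-\nu}$, (\ref{z}) implies $z_k^{-\nu}-z_{k-1}^{-\nu}\ge\nu\lambda t_k^p$. Summing, we obtain
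\begin{equation}\label{zz}
z_m^{-\nu}\ge\min(1,\lambda)T_m.
\end{equation}
This gives the claim, because $1/\nu=\theta(q-1)/(q+\theta)\le q-1$ and $a_0\lambda^{1-q}=\kappa^{1-q}$.
\end{proof}

We comment on the constants. If $a_m>0$, then (\ref{z}) with $k=1$ gives $\lambda t_1^p\le1$. So the constant in Theorem \ref{Trate2} may be replaced by $\kappa^{1-q}t_1^{-q}$, which does not involve $E$. The two statements in \cite{T} do not display a dependence on $a_0$ or $t_1$, but it cannot be omitted. Take $X=\R$, $\D=\{\pm1\}$, $E(x)=(x-K)^2$, $\mu(u)=u^2$ and $K\to\infty$. In Theorem \ref{Trate1} with $M=2$ we have $G_1=c\le1$, and in Theorem \ref{Trate2} with $t_1=1/K$ we have $G_1=b$. In both cases $a_1\to\infty$.

For the unit sphere the rates are better (Theorems 4.2 and 5.4 of \cite{T}).

\begin{Theorem}\label{Tsphere}
Let $\D$ be the unit sphere of $X$.

(i) Suppose that $D_2$ is bounded and $\rho(E,D_2,u)\le\gamma u^q$. Let $c_k:=ck^{-s}$ with $c>0$, $s\in(0,1)$ and $\gamma\sum c_k^q\le1$. Then the GGA($t,\C$) and the EGA($\C$) satisfy
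$$
E(G_m)-E_*\le C(E,c,s,q,\gamma,t)\,m^{-s(q-1)}.
$$

(ii) Suppose that $\rho(E,D,u)\le\gamma u^q$. Then for any $\tau$ the GGA($\tau,b,\mu$) satisfies
$$
E(G_m)-E_*\le C(E,b,\gamma,q)\,T_m^{1-q}.
$$
Here $t_k=0$ is also allowed, with $c_k=0$.
\end{Theorem}
\begin{proof}
In this proof $a_m:=E(G_m)-E_*$. Let $R>0$ bound the diameter of $D_2$ in case (i) and of $D$ in case (ii). The iterates stay in that set and $d_m=\|E'(G_m)\|$, so $a_m\le Rd_m$ by (\ref{conv}).

(i) Put $\beta_m:=tc_m/R$, $\sigma:=s(q-1)$ and $v_m:=m^\sigma a_m$. By (\ref{step}), $a_m\le(1-\beta_m)a_{m-1}+2\gamma c_m^q$. Since $\beta_m\to0$ and $m\beta_m\to\infty$, for large $m$ we have $\beta_m\le1$ and $(1-\beta_m)(m/(m-1))^\sigma\le1-\beta_m/2$. For these $m$,
$$
v_m\le\Bigl(1-\frac{\beta_m}2\Bigr)v_{m-1}+\frac{\beta_m}2V\le\max(v_{m-1},V),\qquad V:=\frac{4\gamma c^{q-1}R}t.
$$
The earlier terms are controlled by $a_m\le a_0+2$.

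(ii) We may assume $a_m>0$. Then (\ref{gain}) gives (\ref{z}) with $\nu=p-1$ and $\lambda=\kappa R^{-p}a_0^{p-1}$, and (\ref{zz}) is the required bound.
\end{proof}

\section{Divergence of the GEGA($\tau$)}

The Gradient $E$-Greedy Algorithm GEGA($\tau$) selects $\ff_m$ as the GGA($\tau,b,\mu$) does, and takes for $c_m$ a minimizer of $c\mapsto E(G_{m-1}+c\ff_m)$. Theorem 5.2 of \cite{T} asserts that $E(G_m)\to E_*$ if $\tau$ is constant, $E$ is uniformly smooth and $E'$ is bounded on $D$. The argument there controls $\sum c_k'd_{k-1}$, where $c_k'$ is the root of (\ref{root}). The coefficients actually used can be much larger than $c_k'$, and the assertion fails.

\begin{Theorem}\label{Tdiv}
There are a Hilbert space $X$, a dictionary $\D$ and a convex function $E$ with a $1$-Lipschitz gradient and bounded sublevel sets, such that $E_*=0$ while a realization of the GEGA($\{1\}$) has $E(G_j)\ge1/4$ for all $j$. It is also a realization of the GEGA($\tau$) for every $\tau$.
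\end{Theorem}
\begin{proof}
We work in $H:=L_2(0,\infty)\oplus\ell_2$. Let $\{e_k\}$ be the standard basis of $\ell_2$, let $K$ be its closed convex hull, and let $P$ be the nearest point map of $H$ onto $K$. The set $K$ is bounded and contains $0$. It is classical \cite{M} that $\Phi(x):=\frac12\operatorname{dist}(x,K)^2$ is convex and has the $1$-Lipschitz gradient $x-Px$.

The unit vectors $y_m(s):=2m\sqrt s\,e^{-ms}$ of $L_2(0,\infty)$ tend weakly to zero, and $\<y_m,y_k\>=4mk/(m+k)^2$. The derivative of this expression in $k$ is $4m(m-k)/(m+k)^3$. Thus
\begin{equation}\label{y}
0<\<y_m,y_k\>\le\frac{4k}m,\qquad|\<y_m,y_k-y_{k-1}\>|\le\frac4m,
\end{equation}
and $\<y_m,y_{m-1}\>=1-(2m-1)^{-2}$.

Fix a sufficiently large $N$; the constants in $O(\cdot)$ below are absolute. For $m\ge N$ denote
$$
u_m:=\frac5m(e_{m-2}+2e_{m-1}+2e_m),\qquad w_m:=y_m+u_m.
$$
Let $F_N:=w_N$, and for $m>N$ let $F_m$ be the orthogonal projection of $F_{m-1}$ onto the line spanned by $w_m$. Then $F_m=r_mw_m$, where $r_N=1$ and $r_m/r_{m-1}=\<w_m,w_{m-1}\>/\|w_m\|^2=1+O(m^{-2})$. Consequently
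\begin{equation}\label{r}
r_m=1+O(N^{-1}),\quad r_m-r_{m-1}=O(m^{-2}),\quad\|F_m-F_{m-1}\|=O(m^{-1}).
\end{equation}
Put $x_m:=e_m+F_m$. Since $\<F_m,e_k-e_m\>\le0$ for all $k$, we have $Px_m=e_m$. Hence $\Phi'(x_m)=F_m$ and $\Phi(x_m)\ge r_m^2/2\ge1/4$.

For $k>N$ let $h_k:=x_k-x_{k-1}$. Then $\|h_k\|\le2$ and
\begin{equation}\label{h}
\<w_m,h_k\>=\<u_m,e_k-e_{k-1}\>+\<w_m,F_k-F_{k-1}\>.
\end{equation}
For $k=m$ both terms vanish. For $k=m+1$ the first term is $-10/m$, and the second is nonpositive because $\|F_{m+1}\|\le\|F_m\|$ and $r_m>0$. For all other $k$ the first term is at most $5/m$ in absolute value. So is the second, which equals
$$
r_{k-1}\<y_m,y_k-y_{k-1}\>+(r_k-r_{k-1})\<y_m,y_k\>+\<u_m,F_k-F_{k-1}\>
$$
and is bounded by $(4+O(N^{-1}))/m$ in view of (\ref{y}) and (\ref{r}). Therefore
\begin{equation}\label{run}
\<-F_m,h_{m+1}\>=\sup_{k>N}|\<F_m,h_k\>|>0,\qquad\<F_{m+1},h_{m+1}\>=0.
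\end{equation}

Let $\D:=\{\pm h_k/2:k>N\}$, let $X$ be its closed linear span, and define $E(x):=\Phi(x_N+x)$ on $X$. The vectors $G_j:=x_{N+j}-x_N\in X$ tend weakly to $-x_N$. So $-x_N\in X$ and $E_*=\Phi(0)=0$. The first relation in (\ref{run}) says that $\ff_j:=h_{N+j}/2$ is a greedy choice with $t_j=1$. The second says that $c_j=2$ minimizes the convex function $c\mapsto E(G_{j-1}+c\ff_j)$. Thus $\{G_j\}$ is a realization of the GEGA($\{1\}$), and $E(G_j)=\Phi(x_{N+j})\ge1/4$.
\end{proof}

In this example $d_j$ is of order $1/j$ and $c_j=2$. It therefore also shows that the summability hypothesis in Lemma \ref{Lmain} cannot be dropped.

\begin{thebibliography}{9}

\bibitem{BC} G. Biau and B. Cadre, Optimization by gradient boosting, arXiv:1707.05023 (2017).

\bibitem{DT} R.A. DeVore and V.N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. {\bf 5} (1996), 173--187.

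\bibitem{GK} M. Ganichev and N.J. Kalton, Convergence of the weak dual greedy algorithm in $L_p$-spaces, J. Approx. Theory {\bf 124} (2003), 89--95; Convergence of the dual greedy algorithm in Banach spaces, New York J. Math. {\bf 15} (2009), 73--95.

\bibitem{J} L.K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, Ann. Statist. {\bf 15} (1987), 880--882.

\bibitem{M} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, Bull. Soc. Math. France {\bf 93} (1965), 273--299.

\bibitem{T} V.N. Temlyakov, Greedy expansions in convex optimization, arXiv:1206.0393 (2012); Trudy Mat. Inst. Steklova {\bf 284} (2014), 252--270.

\bibitem{ZY} T. Zhang and B. Yu, Boosting with early stopping: convergence and consistency, Ann. Statist. {\bf 33} (2005), 1538--1579.

\end{thebibliography}
\end{document}
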